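\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\NE}{NE}
\DeclareMathOperator{\vol}{vol}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\G}{\mathcal{G}}

\title{Breaking Welfare Ties Between Nash Equilibria\\ by Linear Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give an elementary proof of Nehzati's theorem that, among \(C^2\) games
with open Euclidean strategy sets, those in which no two pure-strategy Nash
equilibria have the same utilitarian welfare form a generic and finitely
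prevalent set. Almost every choice of linear costs leaves only countably many
equilibria. Paying one player in proportion to another player's action then
separates their welfare values without moving them. With a single player, one
revealed-preference inequality replaces this step. The proof needs neither
Hermite interpolation nor transversality nor Sard's theorem; its tools are
Fatou's lemma and Tonelli's theorem. It gives the theorem for the original
probe of cubic polynomials and shows that linear perturbations already
suffice. Small changes cover closed convex strategy sets and, with affine
perturbations, continuous welfare criteria that are strictly increasing in
each payoff.
\end{abstract}

\section{Intuition}\label{sec:intuition}

Suppose that a game with at least two players has two equilibria \(x\) and
\(y\) of equal welfare. They differ in some coordinate, say \(x^k<y^k\). Pick
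a player who does \emph{not} control that coordinate, and add \(tz^k\) to her
payoff at each profile \(z\). She cannot influence this payment, so no best
response changes and every equilibrium stays where it was. Welfare at \(y\),
however, now exceeds welfare at \(x\) by
\[
t\,(y^k-x^k).
\]
A given pair is therefore tied for only one value of \(t\). If there are only
countably many equilibria, almost every \(t\) separates all pairs that differ
in coordinate \(k\).

Countability is also easy to arrange. If the players are charged linear costs
with coefficient vector \(a\), their first-order conditions read \(F(x)=a\),
where \(F\) is a locally Lipschitz map between spaces of the same dimension.
On a cube, such a map expands volume by a bounded factor, so it takes almost
every value only finitely often there.

The theorem proved in this way is due to
Nehzati~\cite[Theorem~3]{nehzati}, whose proof is the only earlier one we
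know. It treats both sets of first-order conditions and the tie as one system
on the space of pairs of distinct profiles, makes that system a submersion by
two-point Hermite interpolation with cubics, and invokes the parametric
transversality theorem of~\cite{hsy}. The argument above never has to control
two sets of first-order conditions at once, and so all of these steps drop
out. We keep only the routine topological step
from~\cite[Section~4.3]{nehzati}, which writes the games with a tie as a
countable union of closed sets.

Each ingredient has precedents. The volume count is Banach's indicatrix
argument~\cite{banach}; see~\cite{wells} for its conclusion about Lipschitz
maps. For \(C^2\) games on compact convex polyhedra, Anderson and
Zame~\cite{az} show that having finitely many pure equilibria is finitely
prevalent. Payoff terms that a player cannot influence are called
\emph{nonstrategic} by Candogan, Menache, Ozdaglar, and
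Parrilo~\cite[Section~5.3]{cmop}, who use them to change the efficiency of the
equilibria of a finite game while keeping the equilibria fixed. Also for
finite games, Rudov, Sandomirskiy, and Yariv~\cite{rsy} obtain a welfare
conclusion for almost all strategically equivalent games, and
Luckraz~\cite{luckraz} makes total payoff injective by a perturbation that
preserves best replies. The one-player case is the classical fact that almost
every linear perturbation of a function has at most one maximizer;
see~\cite{cox} for general results of this type. What this note adds is the
observation that these ideas combine into a short proof of the full theorem.
No result from the cited works is assumed.

\section{Setup}\label{sec:setup}

The model is that of~\cite{nehzati}. There are \(n\geq1\) players, each
choosing from a nonempty open set \(X\subseteq\R^d\), where \(d\geq1\). Put
\(N:=nd\). For a profile \(z\in X^n\subseteq\R^N\), we write \(z_i\in X\) for
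the strategy of player \(i\) and \(z^1,\dots,z^N\) for the scalar coordinates.
A game is an element of
\[
\U:=C^2(X^n,\R)^n,
\]
which carries the usual, metrizable, \(C^2\) topology of uniform convergence
on compact sets of payoffs and their first two derivatives. A profile \(x\)
belongs to the set \(\NE(u)\) of pure-strategy Nash equilibria if
\(u_i(x)\geq u_i(z_i,x_{-i})\) for all \(i\) and all \(z_i\in X\). Its
utilitarian welfare is \(W(u,x):=\sum_i u_i(x)\).

Let \(P\) be a finite-dimensional linear subspace of \(\U\). We call a set of
games \emph{typical with probe \(P\)} when it has both of the following
properties.
\begin{itemize}
\item It is \emph{generic}: it contains a countable intersection of open dense
sets.
\item It is \emph{finitely prevalent with probe \(P\)}: it has a Borel subset
that, for each \(u\in\U\), contains \(u+p\) for Lebesgue almost every
\(p\in P\).
\end{itemize}
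Let \(L\subseteq\U\) consist of the linear maps \(\R^N\to\R^n\), restricted to
\(X^n\). The probe in~\cite[Theorem~3]{nehzati} consists of all polynomial
maps of degree at most three, so it contains \(L\).

For \(a=(a_1,\dots,a_n)\in(\R^d)^n=\R^N\), define the linear costs
\(c_a\in L\), and for \(u\in\U\) the \(C^1\) map \(F_u:X^n\to\R^N\) of
own-strategy gradients, by
\[
c_a(z):=(a_i\cdot z_i)_{i=1}^n,
\qquad
F_u(z):=\bigl(\nabla_{z_i}u_i(z)\bigr)_{i=1}^n.
\]
Because \(X\) is open, the first-order conditions give
\begin{equation}\label{eq:foc}
\NE(u-c_a)\subseteq F_u^{-1}(a).
\end{equation}
Below, countable sets may be finite or empty.

\section{No welfare ties}\label{sec:main}

\subsection{Counting equilibria}

\begin{lemma}[Countably many equilibria]\label{lem:count}
For each \(u\in\U\), the set \(\NE(u-c_a)\) is countable for almost every
\(a\in\R^N\).
\end{lemma}

\begin{proof}
The open set \(X^n\) is a countable union of closed cubes. By \eqref{eq:foc},
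it suffices to show for each such cube \(Q\) that \(Q\cap F_u^{-1}(a)\) is
finite for almost every \(a\). Cut \(Q\) into \(m^N\) equal closed cubes, and
let \(\nu_m(a)\) be the number of them whose image under \(F_u\) contains
\(a\). Since \(F_u\) is Lipschitz on \(Q\), each image is a compact set of
diameter \(O(1/m)\), and so has volume at most \(Mm^{-N}\), with \(M\)
independent of \(m\). Hence \(\int\nu_m\leq M\), and Fatou's lemma gives
\(\liminf_m\nu_m(a)<\infty\) for almost every \(a\). But if
\(Q\cap F_u^{-1}(a)\) is infinite, then \(\nu_m(a)\to\infty\), because any
finitely many of its points lie in different small cubes once \(m\) is large.
\end{proof}

\subsection{Breaking the ties}

\begin{theorem}[No utilitarian welfare ties]\label{thm:main}
Let \(P\) be any finite-dimensional subspace of \(\U\) containing \(L\), such
as the polynomial maps of degree at most three. Then
\[
\G:=\{u\in\U: W(u,x)\neq W(u,y)\text{ for all distinct }x,y\in\NE(u)\}
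\]
is typical with probe \(P\).
\end{theorem}

\begin{proof}
\emph{Reduction.} Take an index \(k\) and compact boxes
\(K,K'\subseteq X^n\) with rational vertices such that
\[
x^k<y^k\qquad\text{for all }x\in K,\ y\in K'.
\]
Let \(B\) be the set of games having equilibria \(x\in K\) and \(y\in K'\) of
equal welfare. The complement of \(\G\) is the union of these countably many
sets \(B\). Each is closed: along a convergent sequence of games in \(B\), a
subsequence of the tied pairs converges in \(K\times K'\), and the Nash
inequalities and the tie pass to the limit. Thus \(\G\) is a countable
intersection of open sets, and it suffices to show that
\[
S:=\{p\in P:u+p\in B\}
\]
is null for each \(B\) and each \(u\in\U\). Indeed, \(u+p\in\G\) then holds
for almost every \(p\in P\). This is finite prevalence, and taking such \(p\)
close to zero shows that \(\G\) is dense, hence generic.

\smallskip
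\emph{One payment.} If \(n\geq2\), choose a player who does not control
coordinate \(k\); if \(n=1\), choose the only player. Let \(e\in L\) pay
\(z^k\) to that player and nothing to anyone else. We claim that, for
\(v\in\U\),
\begin{equation}\label{eq:claim}
\NE(v)\text{ is countable}
\quad\Longrightarrow\quad
\{t\in\R:v+te\in B\}\text{ is countable}.
\end{equation}
If \(n\geq2\), then \(\NE(v+te)=\NE(v)\) for every \(t\). Each of the
countably many pairs of equilibria \((x,y)\in K\times K'\) is tied for exactly
one \(t\), the solution of \(W(v,x)-W(v,y)=t(y^k-x^k)\). If \(n=1\), the set
in \eqref{eq:claim} has at most one element. For if it contained \(s<t\), some
\(y\in K'\) would maximize \(v+se\) and some \(x\in K\) would maximize
\(v+te\), giving
\[
s(y^k-x^k)\ \geq\ v(x)-v(y)\ \geq\ t(y^k-x^k),
\]
which is impossible since \(y^k>x^k\).

\smallskip
\emph{Averaging.} The set \(S\) is closed, and translation by \(-c_a+te\in P\)
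preserves Lebesgue measure on \(P\). By Tonelli's theorem,
\[
\vol(S)=\int_P\int_{[0,1]^N}\int_0^1
\mathbf 1_S(p-c_a+te)\,dt\,da\,dp.
\]
For every \(p\) and almost every \(a\), the game \(v=u+p-c_a\) has countably
many equilibria by Lemma~\ref{lem:count}, so the innermost integral vanishes
by \eqref{eq:claim}. Hence \(\vol(S)=0\).
\end{proof}

\begin{corollary}[At most one best equilibrium]
The games in \(\U\) with at most one welfare-maximizing pure-strategy
equilibrium form a typical set with probe \(L\).
\end{corollary}

\begin{proof}
This set contains \(\G\).
\end{proof}

\begin{remark}[Regularity]
Second derivatives served only to make \(F_u\) Lipschitz on cubes. The same
proof therefore shows that, if \(u\) is continuous and its own-strategy
gradients exist and are locally Lipschitz on \(X^n\), then \(u+p\) has no
welfare ties for almost every \(p\in L\).
\end{remark}

\begin{remark}[Scope]
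With the cubic probe, Theorem~\ref{thm:main} is
exactly~\cite[Theorem~3]{nehzati}, for all \(n,d\geq1\). That paper goes on to
treat aggregators that need not be monotone, criteria involving payoff
derivatives, and other probes and utility spaces. We do not reprove those
extensions. The present argument leads to different ones, given next.
\end{remark}

\section{Generalizations}\label{sec:generalizations}

\subsection{Increasing payoff aggregators}

The proof never differentiates welfare, so monotonicity can take the place of
smoothness.

\begin{proposition}[No ties for increasing aggregators]\label{prop:aggregators}
Let \(H:X^n\times\R^n\to\R\) be continuous and strictly increasing in each of
its last \(n\) arguments. If the finite-dimensional space \(P\subseteq\U\)
contains all affine maps, then Theorem~\ref{thm:main} holds with \(W(u,z)\)
replaced by \(H(z,u(z))\).
\end{proposition}

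\begin{proof}
Continuity of \(H\) keeps the sets \(B\) closed. Choose \(q\) with
\(x^k<q<y^k\) for all \(x\in K\) and \(y\in K'\), and let \(e\) pay \(z^k-q\)
instead of \(z^k\). As \(t\) increases, the criterion for \(v+te\) strictly
decreases at each \(x\in K\) and strictly increases at each \(y\in K'\). Each
pair is thus tied for at most one \(t\), which proves \eqref{eq:claim} for
\(n\geq2\). The case \(n=1\) and the averaging step are unchanged.
\end{proof}

Weak monotonicity would not be enough for the affine probe. Take \(n=2\),
\(X=\R\), and \(u(z)=\bigl(z_1z_2,\,((z_1)^2-1)z_2\bigr)\), and let the
criterion be player~1's payoff. Add any affine perturbation whose own-strategy
slopes \(\alpha_1,\alpha_2\) satisfy \(\alpha_2<1\). At the two profiles
\((\pm\sqrt{1-\alpha_2},\,-\alpha_1)\), each player is indifferent among all
her strategies. Both are therefore equilibria, and they give player~1 the same
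payoff.

\subsection{Closed convex strategy sets}

First-order conditions enter only through Lemma~\ref{lem:count}, so only that
lemma needs attention when equilibria can lie on a boundary.

\begin{proposition}[No ties under convex constraints]\label{prop:convex}
Fix nonempty convex sets \(C_1,\dots,C_n\subseteq X\) that are closed in
\(\R^d\). Theorem~\ref{thm:main} and Proposition~\ref{prop:aggregators} remain
true in \(\U\) if \(\NE(u)\) denotes the pure equilibria of the game in which
each player \(i\) is restricted to \(C_i\).
\end{proposition}

\begin{proof}
We use Robinson's normal map~\cite{robinson}. Let \(\pi\) be the nearest-point
projection of \(\R^N\) onto \(C:=\prod_iC_i\). It is \(1\)-Lipschitz, so
\[
f(w):=F_u(\pi(w))+\pi(w)-w
\]
is Lipschitz on every cube in \(\R^N\). If \(x\in\NE(u-c_a)\), then
\((F_u(x)-a)\cdot(z-x)\leq0\) for all \(z\in C\). This says that \(x=\pi(w)\)
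for \(w:=x+F_u(x)-a\), and then \(f(w)=a\). Hence
\(\NE(u-c_a)\subseteq\pi(f^{-1}(a))\). The count in the proof of
Lemma~\ref{lem:count}, applied to \(f\), makes this set countable for almost
every \(a\). The sets \(B\) are still closed because \(C\) is closed, and the
remaining steps apply as written.
\end{proof}

\end{document}
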